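# Network Effects from One Incomplete Snapshot of a Matrix Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix network autoregression of Zhu, Wang, Li and Ma has one effect for each of its $m$ rows and columns, a low rank intercept, and randomly missing entries. Its network effects are usually estimated after the intercept has been removed. We ask whether the intercept itself reveals them, and show that it does when both networks are active. The stationary mean solves a Sylvester equation with a low rank right-hand side. On sparse networks, and for generic intercepts, this fact alone determines all $m$ effects. With $T$ periods and observation rate $c_p$, minimizing one singular value gives an error of order $(mTc_p)^{-1/2}$, in place of the known $(mT)^{-1/2}c_p^{-1}$. The rate is minimax optimal and is attained in polynomial time. It allows dependent noise and holds even for $T=1$ with $\log^3m$ observations per row. With only one network, no estimator improves on the slower rate.

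**KEY WORDS:** Displacement rank; Identification; Matrix completion; Minimax rate; Network autoregression.

## 1 Introduction

Ratings, visits and trade flows are often recorded as matrices whose rows and columns are both linked by networks. Such panels tend to be short, and most of their entries are never seen. Building on Zhu et al. (2017) and Chen et al. (2021), Zhu et al. (2023) proposed an autoregression for these data. It adds a row network term, a column network term and a low rank intercept. They remove the intercept by centering over time and estimate the network effects from products of observed entries. After bias correction, their root mean squared error is $O_p\{(mT)^{-1/2}c_p^{-1}\}$, under conditions that require $Tc_p^4\to\infty$.

Other methods for incomplete autoregressions also rely on second moments (Loh and Wainwright, 2012; Jalali and Willett, 2018; Ruwanpathirana et al., 2026). These methods have three limitations. First, a pair of entries is seen with probability $c_p^2$. Dalle and De Castro (2021) show that the resulting factor $c_p^{-1}$ is unavoidable for centered vector autoregressions. Second, the available guarantees need many periods, whereas the Yelp panel of Zhu et al. (2023) has nine. Third, serial correlation in the noise is confounded with the autoregression.

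This leads us to ask whether the network effects can be read from the *mean* matrix, which is estimated from single entries. With one network they cannot. We show that with two networks they can, because passing the intercept through both networks raises its rank. Filtering the mean with the true effects restores the low rank, and no other choice of effects does. We prove a quantitative form of this statement, derive a rate optimal estimator from it, and give a polynomial time algorithm.

Several earlier ideas enter the argument. The mean has low displacement rank in the sense of Kailath et al. (1979), and the singular values of such matrices are known to decay quickly (Beckermann and Townsend, 2017). Thomas et al. (2018) learn displacement operators in order to compress neural networks. Our criterion is a spectral norm relative of the interactive fixed effects estimator (Bai, 2009; Moon and Weidner, 2015). That theory has finitely many coefficients and assumes that no combination of the regressors is close to low rank. Here there are $m$ coefficients, the regressors are generated by the factors themselves, and proving such a condition is the main task. Identification through powers of a network follows Bramoullé et al. (2009). Lampert et al. (2026) recover couplings between known classes of nodes from one fully observed equilibrium, with a common intercept in each class. In our problem every node has its own effect and its own unknown loadings.

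Section 2 sets out the model, Section 3 the estimator, and Section 4 the theory. Section 5 lists open questions. The proofs are in the Appendix.

## 2 Model and Notations

Let $Y_t\in\mathbb R^{N_1\times N_2}$ and $m=N_1+N_2$. We consider the stationary solution of the model of Zhu et al. (2023),
$$Y_t=\Lambda W_1Y_{t-1}+Y_{t-1}W_2\Gamma+X\beta+B+\mathcal E_t. \tag{2.1}$$
The known matrices $W_1$ and $W_2$ are the row-normalized and the column-normalized weights of the two networks. The effects $\Lambda=\mathrm{diag}(\lambda)$ and $\Gamma=\mathrm{diag}(\gamma)$ are collected in $\theta=(\lambda^\top,\gamma^\top)^\top\in\mathbb R^m$. The covariate term and the low rank matrix $B$ form the total intercept
$$\Omega=X\beta+B=UV^\top,$$
where $U$ and $V$ have $r$ columns. For $1\le t\le T$, the entry $Y_{ijt}$ is observed when $R_{ijt}=1$.

Put $F=\Lambda W_1$ and $G=\Gamma W_2^\top$. For a candidate $\theta'$, define
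$$\mathcal L_{\theta'}(Z)=Z-\Lambda'W_1Z-ZW_2\Gamma'.$$
The stationary mean $M$, given $\theta$ and $\Omega$, satisfies $\mathcal L_\theta(M)=\Omega$. Hence
$$M=\sum_{k,l\ge0}\binom{k+l}{k}F^kU(G^lV)^\top. \tag{2.2}$$
A perturbation $\delta=(\delta^{\lambda\top},\delta^{\gamma\top})^\top$ of the effects gives
$$\mathcal L_{\theta+\delta}(M)=\Omega-H(\delta),\qquad H(\delta)=\mathrm{diag}(\delta^\lambda)W_1M+MW_2\,\mathrm{diag}(\delta^\gamma). \tag{2.3}$$

**Remark 1.** If $\Gamma=0$, then $M=(I-F)^{-1}\Omega$ has rank at most $r$. So does $(I-\Lambda'W_1)M$ for every $\Lambda'$. The rank restriction then says nothing about $\Lambda$. The row effects become visible in the mean only through the column network, and conversely.

**General Notations.** We write $\sigma_k$ for the $k$th largest singular value, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The projection onto a subspace or column space $A$ is $\Pi_A$, and $\Pi_A^\perp=I-\Pi_A$. The $i$th unit vector is $e_i$. For $\delta\in\mathbb R^m$, let $[\delta]_\epsilon$ be the $\lceil\epsilon m\rceil$th largest absolute coordinate. A variable $\xi_m\ge0$ is *bounded below in probability* if $\lim_{\nu\downarrow0}\limsup_m\Pr(\xi_m\le\nu)=0$. Positive constants $c,C$ may change from line to line. Finally,
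$$\tau=(mTc_p)^{-1/2}.$$

## 3 Model Estimation

### 3.1 Estimation from the Mean

Let $\hat p_i=(N_2T)^{-1}\sum_{j,t}R_{ijt}$, and estimate $M$ by
$$\bar Z_{ij}=(T\hat p_i)^{-1}\sum_tR_{ijt}Y_{ijt},$$
with $0/0=0$. For a known $\kappa<1$, let $\Theta=\{\theta':\|\lambda'\|_\infty+\|\gamma'\|_\infty\le\kappa\}$. Given a working rank $\bar r\ge r$, define
$$\hat\theta\in\arg\min_{\theta'\in\Theta}\ \sigma_{\bar r+1}\{\mathcal L_{\theta'}(\bar Z)\}. \tag{3.1}$$
When $Tc_p$ is small, the error of $\bar Z$ exceeds the signal in Frobenius norm, but it remains negligible in spectral norm. This is why (3.1) needs no bias correction.

When $\bar r=r$, let $\hat\Omega$ be the best rank $r$ approximation of $\mathcal L_{\hat\theta}(\bar Z)$, and complete the mean by $\hat M=\mathcal L_{\hat\theta}^{-1}(\hat\Omega)$. Under the normalization $X^\top B=0$, the estimates of $X\beta$ and $B$ are $\Pi_X\hat\Omega$ and $\Pi_X^\perp\hat\Omega$.

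### 3.2 A Polynomial Time Algorithm

The objective in (3.1) is not convex. For fixed subspaces $\mathcal U$ and $\mathcal V$, however, minimizing
$$\phi(\theta';\mathcal U,\mathcal V)=\|\Pi_{\mathcal U}^\perp\mathcal L_{\theta'}(\bar Z)\Pi_{\mathcal V}^\perp\|$$
over $\Theta$ is a semidefinite program. We solve each such program to additive accuracy $1/T$.

**Step 1.** Let $L_0=r\lceil\sqrt{\log m}\rceil$. Let $\mathcal A_1$ and $\mathcal A_2$ be spanned by the leading $L_0$ left and right singular vectors of $\bar Z$. In each, take a $1/L_0$-net of the $r$-dimensional subspaces, with distance measured between projections. Let $\theta^{(0)}$ minimize $\phi$ jointly over $\Theta$ and all pairs from the two nets.

**Step 2.** For $0\le k<\lceil\log_2(mT)\rceil$, let $\mathcal U_k$ and $\mathcal V_k$ be the leading $r$-dimensional singular subspaces of $\mathcal L_{\theta^{(k)}}(\bar Z)$. Let $\theta^{(k+1)}$ minimize $\phi(\cdot\,;\mathcal U_k,\mathcal V_k)$ over $\Theta$. Return the last iterate.

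Rounding orthonormal bases to a grid gives nets of size $L_0^{O(rL_0)}=m^{o(1)}$.

## 4 Theoretical Properties

### 4.1 Technical Conditions

We let $m\to\infty$, keeping $K,r,\bar r$ and $\kappa_1,\kappa_2>0$ fixed. The effects $\theta$ may be deterministic, or random and independent of the factors, the noise and the sampling.

**Assumption 1 (Stationarity).** We have $1/K\le N_1/N_2\le K$. The matrices $W_1$ and $W_2^\top$ are stochastic, with $\|W_1^k\|,\|W_2^k\|\le K$ for all $k\ge0$. Also $\|\lambda\|_\infty\le\kappa_1$, $\|\gamma\|_\infty\le\kappa_2$ and $\kappa_1+\kappa_2=\kappa<1$.

**Assumption 2 (Propagation).** Let $s_L(i)$ be the smallest singular value of the $(L+1)\times N_1$ matrix with rows $e_i^\top F^k$, $0\le k\le L$. For each fixed $L$ and a uniformly drawn node $i$, $s_L(i)$ is bounded below in probability. The same holds for $G$.

**Assumption 3 (One Generic Factor).** The entries of $U$ and $V$ are bounded by $K$ in absolute value. Their first columns $u$ and $v$ have mutually independent entries with densities bounded by $K$. The other columns are deterministic.

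**Assumption 4 (Noise).** The noise is independent of $(u,v)$. For every finitely supported sequence of matrices $(a_t)$,
$$E\exp\sum_t\langle a_t,\mathcal E_t\rangle\le\exp\Big(\frac{K^2}2\sum_t\|a_t\|_F^2\Big).$$

**Assumption 5 (Missing Rate).** The $R_{ijt}$ are independent Bernoulli variables with unknown means $p_i\ge c_p$, independent of everything else. Also $mTc_p\ge\log^3m$ and $\log T=O(\log m)$.

**Assumption 6 (Strong Factors).** All entries of $u$ and $v$ are at least $1/K$. With probability tending to one, $\sigma_r(U),\sigma_r(V)\ge\sqrt m/K$.

Assumption 2 says that, from a typical node, each further step in the network reaches something new. It is a sparsity condition, whereas Zhu et al. (2023) assume rapid mixing, so the two settings are not nested. It is easy to verify.

**Proposition 1.** *Let $W_1$ be the row-normalized adjacency matrix of a connected undirected network with degrees at most a constant $d$. Then $\|W_1^k\|\le\sqrt d$. Assumption 2 holds for $F$ if either*

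*(a) the $\lambda_i$ have a common sign and are bounded away from zero; or*

*(b) the $\lambda_i$ are independent with uniformly bounded densities.*

*The same statements hold for the column network.*

Assumption 3 leaves all but one pair of factors arbitrary, so fixed covariates are allowed. Some genericity is needed: if $\Omega$ and the effects are constant, then $M$ is constant and Remark 1 applies in the same way. Assumption 4 covers independent sub-Gaussian errors with unequal variances. It also covers every centered Gaussian field with bounded covariance operator, whatever its serial or cross-sectional correlation. Assumption 6 is used only in Theorems 3 and 4. It asks for a positive level factor, which is natural for ratings and counts.

### 4.2 Identification and Estimation Error

The first result shows that a wrong choice of effects cannot be absorbed by any fixed number of factors.

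**Theorem 1 (Separation).** *Suppose Assumptions 1–3 hold. Fix an integer $k\ge1$ and $\epsilon,\eta\in(0,1)$. There is $c>0$ such that, for all large $m$, with probability at least $1-\eta$,*
$$\sigma_k\{H(\delta)\}\ge c\,m\,[\delta]_\epsilon\qquad\text{for all }\delta\in\mathbb R^m. \tag{4.1}$$

The bound is uniform in $\delta$, which may therefore depend on the data. A quantile is needed on the right, since $H(\delta)$ has rank below $k$ whenever $\delta$ has fewer than $k$ nonzero coordinates.

**Theorem 2 (Unknown Rank).** *Suppose Assumptions 1–5 hold and $\bar r\ge r$. Then $[\hat\theta-\theta]_\epsilon=O_p(\tau)$ for every fixed $\epsilon\in(0,1)$.*

Thus an upper bound on the rank suffices to estimate all but an arbitrarily small fraction of the effects at rate $\tau$. With the correct rank, the exceptional fraction disappears.

**Theorem 3 (Known Rank).** *Suppose Assumptions 1–6 hold and $\bar r=r$.*

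*(a) For each $\eta>0$ there is $c>0$ such that, for all large $m$, with probability at least $1-\eta$,*
$$\sigma_{r+1}\{\mathcal L_{\theta'}(M)\}\ge c\sqrt m\,\|\theta'-\theta\|\qquad\text{for all }\theta'\in\Theta. \tag{4.2}$$
*In particular, $\theta$ is the only point of $\Theta$ at which $\mathcal L_{\theta'}(M)$ has rank at most $r$.*

*(b) We have*
$$m^{-1/2}\|\hat\theta-\theta\|+m^{-1}\|\hat\Omega-\Omega\|_F+m^{-1}\|\hat M-M\|_F=O_p(\tau). \tag{4.3}$$

**Theorem 4 (Computation).** *Under the same assumptions, (4.3) also holds for the output of the algorithm in Section 3.2. The algorithm solves $m^{o(1)}$ semidefinite programs of size $O(m)$.*

We make three comments. First, (4.3) improves the rate of Zhu et al. (2023) by the factor $\sqrt{c_p}$, and it allows $T=1$. Second, $M$ is completed at the usual rate for a matrix of fixed rank, although its own rank is unbounded and its displacement operator is unknown. Third, the bounds hold along every sequence of models. They are therefore uniform over any class on which the assumptions hold uniformly.

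### 4.3 Lower Bounds

The last result shows that $\tau$ is optimal and that the improvement needs both networks.

**Theorem 5 (Optimality).** *Let the dimensions and networks satisfy Assumption 1, and let all $p_i=c_p$. There are constants $a,c>0$ such that the following hold for every estimator.*

*(a) Let Assumption 3 hold, and let the errors be independent $N(0,1)$. Take any $\theta^0$ with $\|\lambda^0\|_\infty\le\kappa_1/2$ and $\|\gamma^0\|_\infty\le\kappa_2/2$, and put $h=c\min(1,\tau)$. For some $\theta\in\theta^0+\{-h,h\}^m$, with probability at least $1/7$, the estimator errs by at least $h$ in at least $m/8$ coordinates. This remains true if $\Omega$ is known.*

*(b) Let $\Gamma=0$ and $r=1$, and let $u,v$ have independent entries uniform on $[1,2]$. Let the errors be independent $N(0,\omega_i)$, with unknown row variances $\omega_i\in[1/2,2]$. Put*
$$h=c\min\{1,(mT)^{-1/2}c_p^{-1}\}.$$
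*For some $\lambda\in\{a-h,a+h\}^{N_1}$ and some choice of variances, with probability at least $1/7$, the estimator errs by at least $h$ in at least $N_1/8$ coordinates.*

For the networks of Proposition 1 and a constant positive $\theta^0$, the models in (a) satisfy Assumption 2 uniformly when $h$ is small. So the rate $\tau$ for the effects in Theorems 2–4 is minimax optimal.

The contrast is sharpest for one snapshot. With one network, consistency is impossible when $c_p=O(m^{-1/2})$. With two networks and the same noise class, it holds down to $c_p=\log^3m/m$, and it is impossible when $c_p=O(1/m)$.

## 5 Concluding Remarks

In a matrix autoregression with two networks, the low rank intercept identifies the network effects, and under sparse sampling it gives a faster rate than the autocovariance estimators cited above. Three questions remain. First, our constants come from compactness arguments and are not explicit. The transition between the two rates of Theorem 5 as $\Gamma\to0$ is not determined here. Second, we have not derived a limiting distribution, which confidence intervals for individual effects would require. Third, the gap of $\log^3m$ in the sampling threshold may be removable by trimming heavily observed rows and columns.

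## Appendix: Proofs

Throughout, $P=FM$, $Q=MG^\top$ and $\zeta=\|\bar Z-M\|/m$.

### A.1 Preliminary Bounds

Entrywise, $|F^k|\le\kappa_1^kW_1^k$. So $\|F^k\|\le K\kappa_1^k$, and the absolute row sums of $F^k$ are at most $\kappa_1^k$. The same holds for $G$ with $\kappa_2$. The series (2.2) then shows that $\mathcal L_{\theta'}$ and its inverse are uniformly bounded on $\Theta$, for both the spectral and the Frobenius norm.

Keeping only the terms with $k<L$ in (2.2) gives the following fact.

**(D)** Each of $M$, $W_1M$, $MW_2$, $P$ and $Q$ has bounded entries. For every $L\ge1$, each is within $C\kappa^L$, entrywise, of a matrix of rank at most $rL$.

In particular, $\|H(\delta)\|_F\le C\sqrt m\|\delta\|$. If a matrix $Z$ is within Frobenius distance $\nu$ of a matrix of rank at most $n$, then
$$\sum_{l\ge k}\sigma_l(Z)^2\le n\,\sigma_k(Z)^2+\nu^2. \tag{A.1}$$

**Proof of Proposition 1.** The matrix $W_1$ is similar to a symmetric contraction through the square root of the degree matrix. This gives $\|W_1^k\|\le\sqrt d$.

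Fix $L$. For large $N_1$, every node $i$ has a node $i_l$ at distance exactly $l$, for each $l\le L$. The matrix $\{(F^k)_{i,i_l}\}_{0\le k,l\le L}$ is triangular with entries bounded by one. Its $k$th diagonal entry is a sum over shortest paths of products of $k$ distinct $\lambda$'s, with weights at least $d^{-k}$. It suffices to bound these entries below.

In case (a) there is no cancellation. In case (b) the entry is a multilinear polynomial $f$ of degree $k$ with a leading coefficient at least $d^{-k}$. Write $f=xf_1+f_0$, where $x$ is a variable in that monomial. Then $\Pr(|f|\le\nu)\le\Pr(|f_1|\le\sqrt\nu)+C\sqrt\nu$, and induction on $k$ finishes the proof. ∎

**Lemma 1.** *Under Assumptions 1 and 3–5, $\zeta=O_p(\tau)$.*

*Proof.* The process $Y_t-M$ is a linear filter of the noise whose $s$th coefficient has norm at most $K^2\kappa^s$. It therefore satisfies the bound in Assumption 4 with a larger constant. Let $\bar Y=T^{-1}\sum_tY_t$. The usual net and union bounds give $\|\bar Y-M\|=O_p(\sqrt{m/T})$ and, with probability tending to one,
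$$\max_{i,j,t}Y_{ijt}^2\le C\log m,\qquad \max_i\sum_{j,t}Y_{ijt}^2+\max_j\sum_{i,t}Y_{ijt}^2\le CmT.$$
Condition on such a realization. Let $Z^*$ be $\bar Z$ with $p_i$ in place of $\hat p_i$, and put $b_{ij}^2=(Tp_i)^{-2}\sum_tR_{ijt}Y_{ijt}^2$. Gaussian symmetrization gives $E\|Z^*-\bar Y\|\le CE\|(g_{ij}b_{ij})\|$, with independent standard normal $g_{ij}$. By Theorem 3.1 of Bandeira and van Handel (2016),
$$E_g\|(g_{ij}b_{ij})\|\le C\Big(\max_i\sum_jb_{ij}^2+\max_j\sum_ib_{ij}^2+\log m\,\max_{i,j}b_{ij}^2\Big)^{1/2}.$$

If each of $S_1,\dots,S_n$ is a sum of independent variables in $[0,b]$, the exponential moment bound gives $E\max_kS_k\le2\max_kES_k+b\log n$. Using this with $b=C\log m/(Tc_p)^2$, we obtain
$$(E\|Z^*-\bar Y\|)^2\le C\Big\{\frac m{Tc_p}+\frac{\log^3m}{(Tc_p)^2}\Big\}\le Cm^2\tau^2.$$

Finally, $\bar Z=DZ^*$ with $D=\mathrm{diag}(p_i/\hat p_i)$. By Chernoff's bound, $\|D\|\le2$ with probability tending to one. On that event,
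$$\|(D-I)M\|_F^2\le Cm\sum_i(1-\hat p_i/p_i)^2=O_p\{m/(Tc_p)\}.$$
The identity $\bar Z-M=D(Z^*-M)+(D-I)M$ completes the proof. ∎

### A.2 Two Lemmas on Propagation

The first lemma extends Assumption 2 from polynomials to power series.

**Lemma 2.** *Fix $a,b>0$ and $n\ge1$. Let $\mathcal K$ consist of the functions*
$$\chi(x)=\sum_{l\ge0}c_l(1-x)^{-l}$$
*with real coefficients, $|c_l|\le b\kappa_2^l$ and $\max_{1\le l\le n}|c_l|\ge a$. Under Assumption 1 there are constants $L$ and $c>0$ such that*
$$\|e_i^\top\chi(F)\|\ge c\,s_L(i)\qquad\text{for all }i\text{ and all }\chi\in\mathcal K.$$
*The same holds with $(F,\kappa_2)$ replaced by $(G,\kappa_1)$.*

*Proof.* Fix $\rho$ with $\kappa_1<\rho<1-\kappa_2$. The series converge uniformly on $|x|\le\rho$, and $\mathcal K$ is compact in the uniform norm there. By the identity theorem, no member vanishes identically. If $\psi$ is analytic on a closed disc of radius $\rho'>\kappa_1$, Cauchy's estimates give
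$$\|\psi(F)\|\le\frac{K\sup|\psi|}{1-\kappa_1/\rho'}. \tag{A.2}$$

Given $\chi^*\in\mathcal K$, choose $\rho'\in(\kappa_1,\rho)$ such that $\chi^*$ has no zero on $|x|=\rho'$. By Rouché's theorem, all $\chi$ near $\chi^*$ have the same number $L^*$ of zeros inside this circle. They also satisfy $|\chi|\ge c^*>0$ on it.

Let $q$ be the monic polynomial with these zeros. Then $q/\chi$ is analytic on the disc and bounded by $2^{L^*}/c^*$. Since $q$ is monic, (A.2) gives
$$s_{L^*}(i)\le\|e_i^\top q(F)\|=\|e_i^\top\chi(F)\,(q/\chi)(F)\|\le C\|e_i^\top\chi(F)\|.$$
Cover $\mathcal K$ by finitely many such neighborhoods, and note that $s_L(i)$ is nonincreasing in $L$. ∎

The second lemma says that small submatrices of $P$ and $Q$ satisfy no algebraic relation.

**Lemma 3.** *Suppose Assumptions 1–3 hold, and fix $n$. Draw the entries of $\mathbf i=(i_1,\dots,i_n)$ and $\mathbf j=(j_1,\dots,j_n)$ independently and uniformly from the row and column nodes. For every closed Lebesgue null set $\mathcal S\subset\mathbb R^{2n^2}$, the distance from $(P_{\mathbf{ij}},Q_{\mathbf{ij}})$ to $\mathcal S$ is bounded below in probability.*

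*Proof.* We use two observations.

(i) Let $w\in\{u,v\}$. Let $(A,b)$ be independent of $w$, where $A$ has a fixed number $d$ of rows. Suppose that $Aw+b$ is bounded and $\sigma_d(A)$ is bounded below in probability. Then the distance from $Aw+b$ to any closed null set is bounded below in probability.

Indeed, Rudelson and Vershynin (2015, Theorem 1.1) show that every $d$-dimensional orthogonal projection of a vector with independent coordinates, whose densities are at most $K$, has density at most $(CK)^d$. So $Aw+b$ has conditional density at most $\{CK/\sigma_d(A)\}^d$. Within a bounded set, the volume of the $\nu$-neighborhood of a closed null set tends to zero with $\nu$.

(ii) Let $A$ consist of $n$ blocks of rows. If inner products between rows of different blocks are $o_p(1)$, it suffices to bound the smallest singular value of each block below in probability.

In both uses below, these inner products have the form $e_i^\top Ze_{i'}$. Here $\|Z\|\le C$, and $i,i'$ are independent uniform nodes, independent of $Z$. Their second moment is therefore $O(1/m)$.

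*Step 1: the factor $v$.* Put $y_{bl}=(G^lv)_{j_b}$, so that $|y_{bl}|\le K\kappa_2^l$. The array $y=(y_{bl}:1\le b\le n,\ 0\le l\le2n)$ is a linear image of $v$. By Assumption 2 and (ii), observation (i) applies to it.

Let $J(y)$ be the $2n\times2n$ matrix with columns $(y_{b,l-1})_{l=1}^{2n}$ and $(y_{bl})_{l=1}^{2n}$, for $1\le b\le n$. The polynomial $\det J$ is not identically zero, because $y_{bl}=\mathbf 1\{l=2b-1\}$ gives a permutation matrix. Its zero set is closed and null. By (i) and compactness, $\sigma_{2n}\{J(y)\}$ is bounded below in probability.

*Step 2: the factor $u$.* Given $(\theta,v,\mathbf i,\mathbf j)$, the pair $(P_{\mathbf{ij}},Q_{\mathbf{ij}})$ is an affine function of $u$. Write $z=(1-x)^{-1}$ and $y_b(z)=\sum_{l\ge0}y_{bl}z^l$. We have $\sum_k\binom{k+l}kx^k=z^{l+1}$ and $xz=z-1$. By (2.2), the coefficient vectors of $u$ in $P_{ij_b}$ and $Q_{ij_b}$ are therefore $e_i^\top\chi(F)$ with, respectively,
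$$\chi=(z-1)\,y_b(z)\qquad\text{and}\qquad\chi=y_b(z)-y_{b0}.$$
By (A.2), these matrices $\chi(F)$ have bounded norm.

Combine the $2n$ functions with a unit vector of weights $(\alpha_b,\alpha_b')_{b\le n}$. The result is $\sum_lc_lz^l$, where $|c_l|\le C\kappa_2^l$ and
$$c_l=\sum_b\{\alpha_by_{b,l-1}+(\alpha_b'-\alpha_b)y_{bl}\}\qquad(l\ge1).$$
Hence $\|(c_1,\dots,c_{2n})\|\ge\sigma_{2n}\{J(y)\}/2$.

On the event $\sigma_{2n}\{J(y)\}\ge\nu$, Lemma 2 shows that the block belonging to node $i$ has smallest singular value at least $c\,s_L(i)$. Here $c$ and $L$ depend only on $\nu$ and the fixed constants. By Step 1 and Assumption 2, this singular value is bounded below in probability. Now apply (ii) and (i). ∎

### A.3 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Decreasing $\epsilon$ strengthens the claim, so assume $N_1,N_2\ge4\epsilon m$.

*Step 1: an exceptional set.* Let $n=2k+1$. Let $\mathcal S$ consist of the pairs $(A,A')$ of $n\times n$ matrices such that
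$$\operatorname{rank}(A+D_1A'D_2)<k$$
for some diagonal $D_1,D_2$ with entries in $[-1,1]$. This set is closed. It lies in the image of the polynomial map
$$(A',D_1,D_2,\Phi,\Psi)\mapsto(\Phi\Psi^\top-D_1A'D_2,\ A'),\qquad\Phi,\Psi\in\mathbb R^{n\times(k-1)}.$$
The map has $n^2+2nk<2n^2$ variables, so $\mathcal S$ is null.

Call $(\mathbf i,\mathbf j)$ *bad* if $(P_{\mathbf{ij}},Q_{\mathbf{ij}})$ is within $\nu$ of $\mathcal S$. By Lemma 3 and Markov's inequality, we can choose $\nu>0$ so that the following holds for large $m$ with probability at least $1-\eta/4$: the fraction of bad pairs is at most $\frac12(\epsilon/4)^{2n}$.

*Step 2: large submatrices.* Work on this event. Let $I,J$ be any sets of at least $\epsilon m/4$ rows and columns. Let $D_1,D_2$ be any diagonal matrices with entries in $[-1,1]$, and put $Z=P_{IJ}+D_1Q_{IJ}D_2$.

At least half of the pairs in $I^n\times J^n$ are not bad. For each such pair, and any $Z_0$ of rank below $k$, we have $\|(Z-Z_0)_{\mathbf{ij}}\|_F>\nu$. Averaging over $I^n\times J^n$ gives
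$$\frac{n^2\|Z-Z_0\|_F^2}{|I||J|}\ge\frac{\nu^2}2.$$
Thus $\sum_{l\ge k}\sigma_l(Z)^2\ge cm^2$. By (D), $Z$ is within Frobenius distance $Cm\kappa^L$ of a matrix of rank at most $2rL$. Taking a large constant $L$ in (A.1), we obtain
$$\sigma_k(P_{IJ}+D_1Q_{IJ}D_2)\ge cm. \tag{A.3}$$
The assumptions are invariant under transposition. So, with probability at least $1-\eta/2$, (A.3) also holds with $P$ and $Q$ interchanged.

*Step 3: arbitrary $\delta$.* If $\lambda_i=0$, then $s_1(i)=0$, and likewise for $\gamma_j$. By Assumption 2, with probability tending to one, at most $\epsilon m/4$ coordinates of $\theta$ vanish. Discard these nodes. On the others, put $f_i=\delta_i^\lambda/\lambda_i$ and $g_j=\delta_j^\gamma/\gamma_j$, so that
$$H(\delta)_{ij}=f_iP_{ij}+g_jQ_{ij}.$$

Let $q$ be the $\lceil\epsilon m/2\rceil$th largest of the numbers $|f_i|$ and $|g_j|$. Since $\|\theta\|_\infty<1$, we have $q\ge[\delta]_\epsilon$ for large $m$. We may assume $q>0$.

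At least $\epsilon m/4$ of the numbers that reach $q$ belong to the same network. By symmetry, suppose that $I=\{i:|f_i|\ge q\}$ has this size. The set $J=\{j:|g_j|\le q\}$ has at least $\epsilon m$ elements, and
$$H(\delta)_{IJ}=\mathrm{diag}(f_i)\,\big\{P_{IJ}+\mathrm{diag}(q/f_i)\,Q_{IJ}\,\mathrm{diag}(g_j/q)\big\}.$$
By (A.3), $\sigma_k\{H(\delta)\}\ge cmq$. ∎

**Proof of Theorem 2.** We have $\theta\in\Theta$ and $\operatorname{rank}\mathcal L_\theta(M)\le\bar r$. Weyl's inequality and (3.1) give
$$\sigma_{\bar r+1}\{\mathcal L_{\hat\theta}(M)\}\le\sigma_{\bar r+1}\{\mathcal L_\theta(\bar Z)\}+Cm\zeta\le C m\zeta. \tag{A.4}$$
By (2.3), the left side is at least $\sigma_{\bar r+r+1}\{H(\hat\theta-\theta)\}$. Apply Theorem 1 and Lemma 1. ∎

### A.4 Proof of Theorem 3

Fix $\eta>0$. We intersect finitely many events whose total failure probability is at most $\eta$ for large $m$. Constants may depend on $\eta$. By Assumption 6, $\sigma_r(\Omega)\ge m/K^2$, and the entries of $\Pi_U$ and $\Pi_V$ are $O(1/m)$.

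*Step 1: every node is informative.* We claim that
$$\min_i\|e_i^\top W_1M\Pi_V^\perp\|^2\ge c_0m,\qquad\min_j\|\Pi_U^\perp MW_2e_j\|^2\ge c_0m. \tag{A.5}$$
By symmetry, consider the first bound. By (2.2), the transpose of $e_i^\top W_1M\Pi_V^\perp$ equals $\sum_{s=1}^r\chi_{is}(G)V_{\cdot s}$, where
$$\chi_{is}(x)=-a_{is}+\sum_{k\ge0}(W_1F^kU)_{is}(1-x)^{-k-1}.$$
The $a_{is}$ are the coefficients of the projection onto $V$, and they are bounded.

Since $(W_1u)_i\ge1/K$, all the functions $\chi_{i1}$ lie in one family of Lemma 2. Hence, using Assumption 2,
$$\|\chi_{i1}(G)\|_F^2\ge c\sum_js_L(j)^2\ge cm\qquad\text{for all }i.$$

Let $\xi=v-Ev$ and $\bar V=EV$. Given $\theta$, the variables $\langle G^l\xi,G^{l'}\xi\rangle$ and $\langle G^l\xi,G^{l'}\bar V_{\cdot s}\rangle$ have standard deviation at most $C\sqrt m\,\kappa_2^{l+l'}$. The second has mean zero. Fix $\rho\in(\kappa_2,1-\kappa_1)$. By Cauchy's estimates, the $l$th Taylor coefficient of every $\chi_{is}$ is at most $C\rho^{-l}$ in absolute value. The sum of the absolute deviations of these variables, weighted by $\rho^{-l-l'}$, is $O_p(\sqrt m)$.

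Expanding the square and dropping a nonnegative term, we get, uniformly in $i$,
$$\Big\|\chi_{i1}(G)\xi+\sum_s\chi_{is}(G)\bar V_{\cdot s}\Big\|^2\ge\min_j\operatorname{var}(v_j)\,\|\chi_{i1}(G)\|_F^2-O_p(\sqrt m).$$
The density bound gives $\operatorname{var}(v_j)\ge1/(12K^2)$. This proves (A.5).

*Step 2: a local bound.* We claim that
$$\|\Pi_U^\perp H(\delta)\Pi_V^\perp\|\ge c\sqrt m\,\|\delta\|\qquad\text{for all }\delta\in\mathbb R^m. \tag{A.6}$$
Normalize $\|\delta\|=\sqrt m$, and write $H^\perp$ for the matrix on the left. Let $\epsilon$ be a small constant, chosen below. If $[\delta]_\epsilon\ge\epsilon$, the claim follows from Theorem 1, since $\|H^\perp\|\ge\sigma_{2r+1}\{H(\delta)\}$.

Otherwise, the Cauchy–Schwarz inequality gives $\|\delta\|_1\le2\sqrt\epsilon\,m$. Put
$$H_1=\mathrm{diag}(\delta^\lambda)W_1M\Pi_V^\perp,\qquad H_2=\Pi_U^\perp MW_2\,\mathrm{diag}(\delta^\gamma).$$
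Then $H^\perp=H_1+H_2-\Pi_UH_1-H_2\Pi_V$. The entries satisfy $|(H_1)_{ij}|\le C|\delta_i^\lambda|$ and $|(H_2)_{ij}|\le C|\delta_j^\gamma|$. Consequently,
$$|\langle H_1,H_2\rangle|\le C\|\delta\|_1^2,\qquad\|\Pi_UH_1\|_F+\|H_2\Pi_V\|_F\le C\|\delta\|_1.$$
By (A.5), $\|H_1\|_F^2+\|H_2\|_F^2\ge c_0m^2$. For small $\epsilon$ it follows that $\|H^\perp\|_F\ge cm$. By (D), $H^\perp$ is within Frobenius distance $Cm\kappa^L$ of a matrix of rank at most $2rL$. So (A.1) with $k=1$ proves (A.6).

*Step 3: proof of (a).* Let $\delta=\theta'-\theta$ and $\Delta=\|\delta\|/\sqrt m$. Then $\|\delta\|_\infty\le2$ and $\|H(\delta)\|\le Cm\Delta$.

Suppose first that $\Delta\le\Delta_*$, a small constant. Write $\Omega-H(\delta)$ in blocks using the singular subspaces of $\Omega$. The leading $r\times r$ block has smallest singular value at least $m/(2K^2)$. Eliminate the off-diagonal blocks by triangular matrices of norm at most two. The remaining Schur complement differs from $-H^\perp$ by at most $Cm\Delta^2$ in norm. Therefore
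$$4\sigma_{r+1}\{\Omega-H(\delta)\}\ge\min\{m/(2K^2),\ \|H^\perp\|-Cm\Delta^2\}\ge cm\Delta,$$
by (A.6).

For $\Delta>\Delta_*$, use the elementary inequality
$$\Delta^2\le4\epsilon+[\delta]_\epsilon^2. \tag{A.7}$$
With $\epsilon=\Delta_*^2/8$ it gives $[\delta]_\epsilon\ge\Delta_*/\sqrt2$. By Theorem 1,
$$\sigma_{r+1}\{\Omega-H(\delta)\}\ge\sigma_{2r+1}\{H(\delta)\}\ge cm.$$
Since $\Delta\le2$, this proves (4.2).

*Step 4: proof of (b).* Combining (4.2), (A.4) and Lemma 1 gives the bound for $\hat\theta$. By (2.3), $\|\mathcal L_{\hat\theta}(\bar Z)-\Omega\|=O_p(m\tau)$. Hence $\hat\Omega-\Omega$ has spectral norm $O_p(m\tau)$ and rank at most $2r$, which bounds its Frobenius norm. Finally,
$$\hat M-M=\mathcal L_{\hat\theta}^{-1}\{\hat\Omega-\Omega+H(\hat\theta-\theta)\},$$
which gives the bound for $\hat M$. ∎

### A.5 Proof of Theorem 4

Put $\delta_k=\theta^{(k)}-\theta$ and $\Delta_k=\|\delta_k\|/\sqrt m$. Recall that $\zeta=O_p(\tau)=o_p(1)$.

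*Initialization.* By (D), $\sigma_{L_0+1}(M)=o(m)$. Hence $\|\Pi_{\mathcal A_1}^\perp M\|$ and $\|M\Pi_{\mathcal A_2}^\perp\|$ are $o_p(m)$. Since $\Omega=(I-F)M-MG^\top$, it follows that
$$\|\Pi_{\mathcal A_1}^\perp\Omega\,\Pi_{\mathcal A_2}^\perp\|=o_p(m).$$
Choose $r$-dimensional subspaces $\mathcal U\subset\mathcal A_1$ and $\mathcal V\subset\mathcal A_2$ containing the columns of $\Pi_{\mathcal A_1}U$ and $\Pi_{\mathcal A_2}V$. Then $\Pi_{\mathcal U}^\perp\Omega\Pi_{\mathcal V}^\perp=\Pi_{\mathcal A_1}^\perp\Omega\Pi_{\mathcal A_2}^\perp$. Rounding this pair to the nets changes the matrix by $O(m/L_0)$ in norm. So the minimum in Step 1 is $o_p(m)$.

Always $\sigma_{2r+1}\{\mathcal L_{\theta'}(\bar Z)\}\le\phi(\theta';\mathcal U,\mathcal V)$. Therefore $\sigma_{3r+1}\{H(\delta_0)\}=o_p(m)$. Theorem 1 gives $[\delta_0]_\epsilon=o_p(1)$ for every $\epsilon$, and (A.7) gives $\Delta_0=o_p(1)$.

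*Contraction.* Work on the event where (A.6) holds. We have $\|\mathcal L_{\theta^{(k)}}(\bar Z)-\Omega\|\le Cm(\Delta_k+\zeta)$. By the singular subspace perturbation bound of Wedin (1972),
$$\|\Pi_{\mathcal U_k}-\Pi_U\|+\|\Pi_{\mathcal V_k}-\Pi_V\|\le C(\Delta_k+\zeta).$$
In particular, $\|\Pi_{\mathcal U_k}^\perp\Omega\Pi_{\mathcal V_k}^\perp\|\le Cm(\Delta_k+\zeta)^2$. Comparing $\phi$ at $\theta^{(k+1)}$ and at $\theta$ gives
$$\|\Pi_{\mathcal U_k}^\perp H(\delta_{k+1})\Pi_{\mathcal V_k}^\perp\|\le Cm\{(\Delta_k+\zeta)^2+\zeta\}+1/T.$$
By (A.6), the left side is at least $\{c-C(\Delta_k+\zeta)\}m\Delta_{k+1}$. So, while $\Delta_k+\zeta$ is below a small constant,
$$\Delta_{k+1}\le\Delta_k/2+C\{\zeta+1/(mT)\}.$$
With probability tending to one this condition holds at $k=0$ and persists by induction. The last iterate has error $O_p(\tau)$. Step 4 of Section A.4 then gives the bounds for $\Omega$ and $M$. ∎

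### A.6 Proof of Theorem 5

We use Assouad's argument. Put the uniform prior on a hypercube of dimension $d$ and half-width $h$. Suppose the laws at adjacent vertices have total variation distance at most $1/2$. Then each coordinate is estimated with error at least $h$ with probability at least $1/4$. The number of such coordinates is at most $d$ and has mean at least $d/4$. It is therefore at least $d/8$ with probability at least $1/7$.

It remains to compare adjacent vertices. Let $(\mu,\Sigma)$ and $(\mu',\Sigma')$ be the conditional means and covariances of $(Y_1,\dots,Y_T)$ at the two vertices. With $\mathcal G=I\otimes F+G\otimes I$ and error covariance $D$, the spectral density is, up to a constant,
$$f(x)=(I-e^{-\mathrm ix}\mathcal G)^{-1}D\,(I-e^{\mathrm ix}\mathcal G^\top)^{-1}.$$
Its eigenvalues lie in a fixed interval $[c,C]$. So do those of every principal submatrix of $\Sigma$. Given the observed set $S$, the Kullback–Leibler divergence is consequently at most
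$$C\big\{\|(\mu-\mu')_S\|^2+\|(\Sigma-\Sigma')_{SS}\|_F^2\big\}. \tag{A.8}$$
Changing one effect by $2h$ changes $\mathcal G$ by at most $2h\sqrt m$ in Frobenius norm. The resolvent identity and Parseval's formula give
$$\|\Sigma-\Sigma'\|_F^2\le CT\big(mh^2+\|D-D'\|_F^2\big). \tag{A.9}$$

*Part (a).* Condition on $\Omega$. Here $D=D'$, and $M'-M=\mathcal L_{\theta'}^{-1}\{H(\theta'-\theta)\}$, so $\|\mu-\mu'\|^2\le CTmh^2$. Each term in (A.8) is retained with probability at most $c_p$. The divergence is thus at most $Cc_pTmh^2$. For a small constant in the definition of $h$, Pinsker's inequality gives the required bound.

*Part (b).* We choose the error variances so that every $Y_{ijt}$ has conditional variance one. Let
$$\mathcal T_\lambda=\sum_{k\ge1}F^k\circ F^k,$$
where $\circ$ is the entrywise product. Then $\operatorname{var}(Y_{ijt}\mid u,v)=\{(I+\mathcal T_\lambda)\omega\}_i$. For $h\le a/2$, we have $0\le F^k\circ F^k\le(2a)^{2k}W_1^k$ entrywise. For small $a$, the norm of $\mathcal T_\lambda$ is therefore at most $1/4$ on both $\ell_2$ and $\ell_\infty$. Set $\omega=(I+\mathcal T_\lambda)^{-1}\mathbf 1$, whose entries lie in $[2/3,4/3]$.

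At adjacent vertices, $(I+\mathcal T_{\lambda'})(\omega'-\omega)=(\mathcal T_\lambda-\mathcal T_{\lambda'})\omega$. The right side is the diagonal of
$$\sum_{k\ge1}\big\{F^k\mathrm{diag}(\omega)(F^k)^\top-F'^k\mathrm{diag}(\omega)(F'^k)^\top\big\}.$$
This matrix has Frobenius norm at most $Ch$, because $\|F^k-F'^k\|_F\le Ckh\kappa_1^{k-1}$. Hence $\|\omega-\omega'\|\le Ch$ and $\|D-D'\|_F^2\le Cmh^2$.

Now reveal $v$ and $\tilde u=(I-F)^{-1}u$ to the estimator. Given these, both models have mean $\tilde uv^\top$. Also $\Sigma-\Sigma'$ has zero diagonal, so each of its nonzero entries is retained in (A.8) with probability $c_p^2$. By (A.9), the conditional divergence is at most $Cc_p^2Tmh^2$.

Finally, compare the two laws of $\tilde u$, where the vertices differ in coordinate $i$. Multiplying by $I-F'$ reduces this to comparing $u$ with
$$u\pm2h\,\{W_1(I-F)^{-1}u\}_i\,e_i.$$
Given the other coordinates, this replaces a uniform variable on $[1,2]$ by an affine image with slope $1+O(h)$ and intercept $O(h)$. The total variation distance is $O(h)$.

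Altogether, the distance between adjacent vertices is at most $Ch(1+c_p\sqrt{mT})$. This is at most $1/2$ for the stated $h$ with $c$ small. ∎
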